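# Instance-Optimal Blind Regression: The Price of Not Knowing the Latent Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $m\times n$ matrix from noisy entries, each observed with probability $p$, with no assumption on its rank, smoothness or latent dimension. The benchmark is an oracle that knows the matrix up to a relabeling of rows and columns. This oracle is at least as accurate as any algorithm that ignores row and column names. In a latent variable model, it is at least as accurate as the Bayes estimator that knows the latent function.

We determine how much more data one estimator needs in order to match the oracle on every matrix. Let $\kappa$ be the Shannon capacity of the noise, which is $\log q$ for ratings with $q$ levels. Apart from an arbitrarily small fraction of the sample, the number of extra observations is governed by
$$\min\{m,e^{\kappa np}\}\cdot\min\{n,e^{\kappa mp}\}.$$
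Any larger constant in place of $\kappa$ suffices, and no smaller one does. For $n\times n$ matrices this gives a sharp threshold at $(\log n)/(2\kappa)$ observations per row. Below it, knowing the matrix up to relabeling is worth a vanishing fraction of the data. Above it, that knowledge can be worth a polynomial factor. The results extend to tensors. They are information-theoretic, and the estimator is not computationally efficient.

**Index Terms:** Blind regression, matrix completion, latent variable model, instance optimality, empirical Bayes, channel resolvability.

## I. Introduction

In matrix completion we see noisy values of some entries of a matrix $A$ and predict the others. Li, Shah, Song and Yu [1] formulate this as *blind regression*: $A(u,i)=f(x_{\rm row}(u),x_{\rm col}(i))$, where neither $f$ nor its arguments are known. They motivate the model by exchangeability, the principle that the names of users and items carry no information. Their guarantees also need regularity of $f$ and many observations per row.

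We ask what exchangeability alone can deliver. Without regularity, or with few observations per row, the error need not vanish. The natural goal is then to do as well as the best method for the matrix at hand.

### A. Our Contributions

We give one estimator and compare it, on every matrix, with the best symmetric estimator designed for that matrix (Theorem 1). The comparison has leading constant one, and it covers a bounded number of observations per row. The main step shows that, under sparse observation, every matrix is close to a block model with about $e^{\kappa np}$ row types and $e^{\kappa mp}$ column types.

We prove that the exponent $\kappa$ is optimal, even against the weaker oracle that only knows the latent variable model (Theorem 2). Together these results give the sharp threshold (Corollary 2).

For Lipschitz $f$ with Gaussian noise, at any sampling rate, the same estimator is within the ordinary regression rate of the Bayes risk, up to a logarithm (Corollary 3). The error of blind regression is thus bounded by the cost of not knowing the features plus the cost of not knowing the function.

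### B. Related Literature

*Matrix estimation under structural assumptions.* Neighbor methods [1], [2], spectral methods [3], [4] and least squares [5] have vanishing error under rank, smoothness or block assumptions when the number of observations per row diverges. Two-sided neighbors attain the regression rate in an intermediate regime [6]. Coregliano and Malliaris [7] characterize which given classes can be completed from a constant fraction of the entries. These guarantees are relative to a class, whereas our benchmark depends on the individual matrix.

*Bayes-optimal inference.* With bounded degrees, optimal inference has been studied for specific block models [8], [9]. Abbe and Sandon [10] recover communities without knowing the parameters of a fixed block model. Wu, Weinstein and Blei [11] propose fitting an exchangeable prior to a matrix by empirical Bayes. We know of no earlier comparison with the Bayes risk that is uniform over all latent functions.

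*Compound decisions.* Competing with an oracle that knows the parameters up to a permutation goes back to Robbins [12]. The idea also underlies instance-optimal distribution estimation [13], [14]. In a matrix, two permutations are hidden, and what a row reveals depends on the unknown identities of its columns.

*Tools.* Our approximation step is in the spirit of weak regularity [15] and of finite approximation of mixtures [16]. Lemma 3 is a form of soft covering [17], [18], and Lemma 5 is a variant of the continuity of entropy under couplings [19]. Lemma 1 combines the area identity of coding theory [20] with the passage from redundancy to risk in [21]. Lemma 2 adapts mirror averaging [22]. We prove the versions that we use.

### C. Organization of the Paper

Section II gives the model and Section III the estimator. Section IV states the results, Section V discusses them, and Section VI treats tensors. The two main theorems are proved in the appendices.

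## II. Setup

### A. Our Model

Fix a family $\mathcal W$ of probability laws on $\mathbb R$. An instance is an **arbitrary** matrix $\mathbf W=(W_e)$ of members of $\mathcal W$, indexed by $e=(u,i)\in[m]\times[n]$. The values $Z(e)\sim W_e$ are independent, and $A(e)$ is the mean of $W_e$.

*1) Noise.* The capacity $\kappa$ of $\mathcal W$ is the supremum of the mutual information $I(W;Z)$ over finitely supported random $W\in\mathcal W$, where $Z\sim W$. Logarithms are natural. We assume the following.

- Every $W\in\mathcal W$ has a mean $a\in[-1,1]$ and satisfies $\mathbb E_W e^{\lambda(Z-a)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. The means are not all equal.
- There are a mixture $Q$ of members of $\mathcal W$ and a constant $B$ such that, for all $W\in\mathcal W$,
$$\mathrm{KL}(W\|Q)\le\kappa,\qquad \int (dW/dQ)^2\,dQ\le B.$$
- For each integer $J\ge2$, $\mathcal W$ contains a $1/J$-net $\mathcal N_J$ in total variation with at most $J^{O(1)}$ elements.

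There are two main examples.

(a) *Ratings.* Let $\mathcal W$ consist of all laws on a set of $q\ge2$ points in $[-1,1]$. Then $Q$ is uniform, $\kappa=\log q$, $B=q$ and $\sigma=1$. The noise may be absent, or may vary arbitrarily between entries.

(b) *Gaussian noise.* Let $\mathcal W=\{\mathsf N(a,\sigma^2):|a|\le1\}$. The capacity-achieving output law $Q$ is a finite mixture of these laws and satisfies $\mathrm{KL}(W\|Q)\le\kappa$ for all $W\in\mathcal W$ [23]. By convexity we may take $B=e^{4/\sigma^2}$. For $\mathcal N_J$ use a grid of means with spacing at most $\sigma/J$.

*2) Masking.* At rate $p<1$, each entry belongs to the observed set $\Omega$ independently with probability $p$. We write $N=mnp$ and $V=1+\sigma^2$. Unless stated otherwise, constants $C$ depend only on $\mathcal W$.

### B. Problem Statement: Instance Optimality

We measure the error on missing entries:
$$\mathrm{MSE}_p(\hat A;\mathbf W)=\frac1{mn}\sum_e\mathbb E\big[(\hat A(e)-A(e))^2\mid e\notin\Omega\big].$$
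For estimates in $[-1,1]$, this differs from the error over all entries by at most $4p$.

An estimator is *equivariant* if permuting the rows and columns of its input permutes its output in the same way, in distribution. Nearest neighbors, singular value thresholding and belief propagation are examples. Define
$$\mathrm{OPT}_p(\mathbf W)=\inf_{\hat A\ \text{equivariant}}\mathrm{MSE}_p(\hat A;\mathbf W).$$
The minimizer may be designed with full knowledge of $\mathbf W$. The regret of a single estimator that observes at rate $p'$ is measured by
$$\mathrm{Reg}(p,p')=\inf_{\hat A}\sup_{\mathbf W}\big[\mathrm{MSE}_{p'}(\hat A;\mathbf W)-\mathrm{OPT}_p(\mathbf W)\big].$$

**Problem 1.** How large must $p'$ be for $\mathrm{Reg}(p,p')$ to be small?

### C. Exchangeability and Latent Variable Models

A *model* $P$ is a law for $\mathbf W$. We use the same letter for the induced law of $Z$. Its Bayes risk is
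$$R_p(P)=\inf_{\hat A}\mathbb E_P\,\mathrm{MSE}_p(\hat A;\mathbf W).$$

Let $P_{\mathbf W}$ be the model that permutes the rows and the columns of $\mathbf W$ uniformly and independently. Its posterior mean is equivariant, and an equivariant estimator has the same error on all permuted copies. Hence
$$\mathrm{OPT}_p(\mathbf W)=R_p(P_{\mathbf W}).\tag{1}$$

In a *latent variable model*, $W_{(u,i)}=f(x_{\rm row}(u),x_{\rm col}(i))$. Here $f$ is a measurable map into $\mathcal W$ with its total variation metric. The features are independent, with one law for the rows and one for the columns. By the Aldous–Hoover theorem [24], every infinite separately exchangeable array of ratings is a mixture of such models. The posterior mean is again equivariant, so
$$\mathbb E_P\,\mathrm{OPT}_p(\mathbf W)\le R_p(P).\tag{2}$$
Matching $\mathrm{OPT}_p$ therefore also matches the estimator that knows $f$ and the feature laws.

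## III. Algorithm

The estimator computes the Bayes prediction under every finitely described block model. It then weights these predictions by their accuracy on held-out entries.

### A. Candidate Models

A *candidate* $g$ consists of the following.

- A resolution $J\ge2$.
- A rule for the row types. The rows are either *hidden*, with i.i.d. types in $[K_1]$ whose probabilities are multiples of $1/(JK_1)$, or *explicit*, with $K_1=m$ and row $u$ of type $u$.
- A rule of the same kind for the columns, with $K_2$ types.
- A $K_1\times K_2$ table of members of $\mathcal N_J$.

Under the model $P^g$, the entries are independent given the types. An entry whose table cell contains $W$ has law $(1-1/J)W+Q/J$.

We define a prior $\pi$ on candidates. Choose $J$ with probability $1/(J(J-1))$. Make each side explicit with probability $1/2$, and otherwise give it $K$ types with probability $1/(K(K+1))$. Choose the type probabilities and the table uniformly. A hidden side has at most $(e(J+1))^K$ probability vectors, so
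$$\log(1/\pi(g))\le CK_1K_2\log J.\tag{3}$$

### B. The Estimator

Fix $\delta\in(0,1]$ and $h>0$. Put $\bar p=(1+\delta)p$ and $\beta=1/(16+2\sigma^2)$. The input is observed at rate $p'=\bar p+h<1$.

**Algorithm 1.**

1. Give each observed entry an independent uniform time in $[0,p']$, and draw $s$ uniformly from $[p,\bar p]$. Let $\Omega_1$ contain the entries with time at most $s$. Let $e_1,\dots,e_\ell$ be the entries with time above $\bar p$, in order.
2. For each candidate, compute $F_g(e)=\mathbb E_{P^g}[Z(e)\mid Z_{\Omega_1}]$ for $e\notin\Omega_1$.
3. For $0\le j\le\ell$, let $\bar F_j$ be the average of the $F_g$ with weights proportional to
$$\pi(g)\exp\Big(-\beta\sum_{k\le j}\big(F_g(e_k)-Z(e_k)\big)^2\Big).$$
4. On the missing entries, output $\hat A=\frac1{\ell+1}\sum_{j=0}^{\ell}\bar F_j$.

All predictions lie in $[-1,1]$. The estimator is equivariant, because hidden sides are exchangeable and the prior on tables is uniform.

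## IV. Main Results

### A. Theorem Statements

**Theorem 1 (Main Theorem).** *Let $t\in(0,1]$ and $\varepsilon\in(0,1/2]$, and define*
$$K(a)=(2B/\varepsilon^3)^{1/t}\,e^{(\kappa+2Bt)a}.$$
*For every matrix $\mathbf W$, Algorithm 1 satisfies*
$$\mathrm{MSE}_{p'}(\hat A;\mathbf W)\le\mathrm{OPT}_p(\mathbf W)+C\log\frac1\varepsilon\left[\frac\varepsilon\delta+\frac{\min\{m,K(n\bar p)\}\,\min\{n,K(m\bar p)\}}{mnh}\right].$$

The algorithm does not use $t$ or $\varepsilon$. The first term in brackets pays for replacing $\mathbf W$ by a block model, and the second pays for finding that model.

For the converse, write
$$\Gamma_c=\min\{m,e^{c\kappa np}\}\cdot\min\{n,e^{c\kappa mp}\}.$$

**Theorem 2 (Converse).** *For every $c\in(0,1)$ there is $\varepsilon_0>0$ with the following property. Suppose that $m,n\to\infty$,*
$$\frac{\min(m,n)\,p}{\log\log(mn)}\to\infty,\qquad mnp'\le\Gamma_c/6.$$
*Then there are families $\mathcal P$ of latent variable models, each with finitely many types, such that*
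$$\max_{P\in\mathcal P}R_p(P)\to0,\qquad\inf_{\hat A}\max_{P\in\mathcal P}\mathbb E_P\,\mathrm{MSE}_{p'}(\hat A;\mathbf W)\ge\varepsilon_0.$$
*In particular, by (2), $\liminf\mathrm{Reg}(p,p')\ge\varepsilon_0$.*

The proof of Theorem 1 passes through an inequality that we also use directly. Let $\Omega(s)$ be a mask of rate $s$, let $P_S$ be the law of $Z_S$, and put
$$D_s(P\|P')=\mathbb E\,\mathrm{KL}\big(P_{\Omega(s)}\,\|\,P'_{\Omega(s)}\big).$$

**Proposition 1.** *For every model $P$ and every candidate $g$, Algorithm 1 satisfies*
$$\mathbb E_P\,\mathrm{MSE}_{p'}(\hat A;\mathbf W)\le R_p(P)+\frac{4V\,D_{\bar p}(P\|P^g)}{\delta N}+\frac{\log(1/\pi(g))}{\beta\,mnh}.$$

### B. Implications

*1) Arbitrary matrices.*

**Corollary 1.** *For every $c>1$ and $\alpha>0$ there is $C'=C'(c,\alpha,\mathcal W)$ such that $\mathrm{Reg}(p,p')\le\alpha$ whenever*
$$mnp'\ge(1+\alpha)N+C'\Gamma_c.$$

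*Proof.* Choose $\delta\le\min(\alpha,1)$ and $t$ with $(\kappa+2Bt)(1+\delta)\le c\kappa$. Then choose $\varepsilon$ so that the first error term of Theorem 1 is at most $\alpha/2$. The second is at most a constant times $\Gamma_c/(mnh)$, and $mnh\ge C'\Gamma_c$. ∎

**Corollary 2 (Sharp threshold).** *Let $m=n\to\infty$, and fix $\theta>0$.*

*(a) If $\theta<1/2$, there is $\gamma>0$ such that, uniformly over $1\le np\le(\theta/\kappa)\log n$,*
$$\mathrm{Reg}\big(p,(1+2n^{-\gamma})p\big)\le O(n^{-\gamma}).$$

*(b) If $1/2<\theta\le1$ and $np=(\theta/\kappa)\log n$, then $\liminf\mathrm{Reg}(p,n^\gamma p)>0$ for every $\gamma<2\theta-1$.*

*(c) If $\theta>1$ and $np=(\theta/\kappa)\log n$, then $\liminf\mathrm{Reg}(p,1/6)>0$.*

*Proof.* For (a), fix $\theta'\in(\theta,1/2)$ and $t$ with $(\kappa+2Bt)\theta<\kappa\theta'$. Take $\delta=n^{-\gamma}$, $h=\delta p$ and $\varepsilon=n^{-3\gamma}$. For large $n$, the bracket in Theorem 1 is
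$$O\big(n^{-2\gamma}+n^{18\gamma/t+2\theta'+\gamma-1}\big).$$
This is $O(n^{-2\gamma})$ when $\gamma$ is small enough.

For (b), apply Theorem 2 with $c<1$ such that $2c\theta>1+\gamma$, noting that $\Gamma_c=n^{2c\theta}$. For (c), take $c=1/\theta$, so that $\Gamma_c=n^2$. ∎

By Corollary 1, the exponent $2\theta-1$ in (b) is optimal for $\theta<1$.

*2) Lipschitz latent functions.* The next two results hold at all densities and aspect ratios. They use the following rounding. For any law $\mu$ on $[K]$, there is a law $\mu'\ge(1-1/J)\mu$ whose probabilities are multiples of $1/(JK)$. To obtain it, round $(1-1/J)\mu$ up and assign the remaining mass to one type. Then $\mathrm{TV}(\mu,\mu')\le1/J$ and $\mathrm{KL}(\mu\|\mu')\le2/J$.

**Corollary 3.** *Let $P$ be a latent variable model with Gaussian noise. Suppose that the features have arbitrary laws on $[0,1]^{d_1}$ and $[0,1]^{d_2}$, and that the mean is $L$-Lipschitz in the sup norm. For $h=\delta p$ and $N\ge2$,*
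$$\mathbb E_P\,\mathrm{MSE}_{(1+2\delta)p}(\hat A;\mathbf W)\le R_p(P)+\frac{C'}\delta\Big(\frac{\log N}N\Big)^{\frac2{2+d_1+d_2}},$$
*where $C'$ depends only on $\sigma,L,d_1,d_2$.*

*Proof.* Use cubes of side $1/r$ as hidden types, with $J=\lceil N\rceil$ and rounded probabilities. Fill the table with the net points nearest to the values at the centers.

Apply the chain rule to the observed entries together with the types of the rows and columns that contain them. Each of these at most $2|\Omega|$ types contributes at most $2/J$. By convexity, each entry contributes at most $(L/r+\sigma/J)^2/(2\sigma^2)+2/J$. Hence $D_{\bar p}(P\|P^g)\le C'(Nr^{-2}+1)$. Now use Proposition 1 and (3) with $r=\lceil(N/\log N)^{1/(2+d_1+d_2)}\rceil$. ∎

Up to the logarithm, the last term is the rate for regression with observed features, which [1] raises as a benchmark.

*3) A fixed measurable latent function.*

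**Corollary 4.** *Fix a latent function, the feature laws and $\delta$, and take $h=\delta p$. Whenever $N\to\infty$,*
$$\limsup\big[\mathbb E_P\,\mathrm{MSE}_{(1+2\delta)p}(\hat A;\mathbf W)-R_p(P)\big]\le0.$$

*Proof.* Fix $J$ and round $f$ to $\mathcal N_J$. Outside a set of measure $1/J$, the result agrees with a function that is constant on the cells of a finite product partition. Round the cell probabilities as above. The resulting block model can be coupled with $P$ so that each entry differs with probability at most $4/J$.

Lemma 5 in Appendix A now gives a fixed candidate with $D_{\bar p}(P\|P^g)\le CN(\log J)/J$. Apply Proposition 1, let $N\to\infty$, and then let $J\to\infty$. ∎

## V. Discussion

### A. Intuition

A row with $np$ observations uses the noise channel $np$ times, so it conveys about $\kappa np$ nats at most. Even the oracle can therefore distinguish only about $e^{\kappa np}$ kinds of rows. For a square matrix, the part of its knowledge that it can use fits in a table with $e^{2\kappa np}$ cells. The threshold is the point at which this table becomes as large as the sample, which has $n^{1+o(1)}$ entries.

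We allow the estimator slightly more data because Bayes risks can fall abruptly at phase transitions. For a given matrix, this matters at few rates. Since $\mathrm{OPT}_p$ is nonincreasing in $p$ and lies in $[0,1]$,
$$\int_0^1\big(\mathrm{OPT}_{p/(1+\alpha)}-\mathrm{OPT}_p\big)\frac{dp}p\le\log(1+\alpha).$$
Below the threshold, the estimator thus matches the oracle on the same data, outside a set of rates of vanishing logarithmic measure.

### B. Future Work

We make no claim of efficient computation. Even for a known block model, the Bayes risk is conjectured to be unattainable in polynomial time in some regimes [8]. An efficient analogue would probably have to compete with efficient oracles.

We have located the point at which the regret becomes positive, but not its value beyond that point. Masks that depend on the latent features also remain open.

## VI. Extending Beyond Matrices to Tensors

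Let $\mathbf W$ have fixed order $\tau$, sides $n_1,\dots,n_\tau$ and $M=\prod_jn_j$ entries. Equivariance now refers to permutations of each side. Put
$$N=Mp,\qquad a_j=N/n_j,\qquad\Gamma_c=\prod_j\min\{n_j,e^{c\kappa a_j}\}.$$

**Theorem 3.** *Corollary 1 holds with $M$ in place of $mn$. The conclusion of Theorem 2 holds if $\min_jn_j\to\infty$, $\min_ja_j/\log\log M\to\infty$ and $Mp'\le2^{-\tau-1}\Gamma_c$. The constants may depend on $\tau$.*

When all sides equal $n$, the threshold is therefore $(\log n)/(\tau\kappa)$ observations per slice. The proof is in Appendix C.

## Appendix A: Proof of Theorem 1

### A. Outline of the Proof

Lemmas 1 and 2 prove Proposition 1. It then remains to find a small candidate that is close to $P_{\mathbf W}$ in relative entropy.

We first approximate in a coupling distance. For $S\subset[m]\times[n]$, let $d_S(P,P')$ be the infimum, over couplings of $P_S$ and $P'_S$, of the expected number of unequal coordinates. Put
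$$d(P,P')=\mathbb E\,d_{\Omega(\bar p)}(P,P'),\qquad\bar N=mn\bar p.$$
Gluing couplings shows that $d$ satisfies the triangle inequality. This lets us simplify the rows and the columns one after the other (Lemmas 3 and 4). Lemma 5 converts the resulting coupling into a bound on relative entropy.

### B. Predicting with the Wrong Model

**Lemma 1.** *Let $P,P'$ be models and $0<p_0<p_1<1$. Draw $s$ uniformly from $[p_0,p_1]$, and set*
$$F(e)=\mathbb E_{P'}[Z(e)\mid Z_{\Omega(s)\setminus e}].$$
*Then*
$$\frac1{mn}\sum_e\mathbb E_P(F(e)-A(e))^2\le R_{p_0}(P)+\frac{4V\,D_{p_1}(P\|P')}{mn(p_1-p_0)}.$$

*Proof.* We may assume that $D_{p_1}$ is finite. Then $\Delta(S)=\mathrm{KL}(P_S\|P'_S)$ is finite for all $S$, and $D_s$ is a polynomial in $s$ with
$$\frac{d}{ds}D_s=\sum_e\mathbb E\big[\Delta(\Omega(s)\cup e)-\Delta(\Omega(s)\setminus e)\big].$$
By the chain rule, the summand is the expected divergence between the two conditional laws of $Z(e)$ given $Z_{\Omega(s)\setminus e}$.

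Both conditional laws are mixtures of members of $\mathcal W$, so their second moments are at most $V$. If their densities are $\varphi$ and $\psi$, then
$$\Big(\int z(\varphi-\psi)\Big)^2\le\int z^2(\sqrt\varphi+\sqrt\psi)^2\int(\sqrt\varphi-\sqrt\psi)^2\le4V\,\mathrm{KL}(\varphi\|\psi).$$

Under $P$, the conditional mean of $Z(e)$ is the posterior mean of $A(e)$. By orthogonality, the error of $F$ at a given $s$ is therefore at most
$$R_s(P)+\frac{4V}{mn}\frac d{ds}D_s.$$
Average over $s$, using $R_s\le R_{p_0}$ and $D_{p_0}\ge0$. ∎

### C. Finding a Good Candidate

**Lemma 2.** *For every $\mathbf W$ and $g$,*
$$\mathrm{MSE}_{p'}(\hat A;\mathbf W)\le\mathrm{MSE}_{p'}(F_g;\mathbf W)+\frac{\log(1/\pi(g))}{\beta\,mnh}.$$

*Proof.* Choose the target entry uniformly, condition it to be unobserved, and call it $e_{\ell+1}$. Condition further on $s$, $\Omega_1$, $Z_{\Omega_1}$ and $\ell$. Then $e_1,\dots,e_{\ell+1}$ is a uniform sequence of distinct entries outside $\Omega_1$. Define
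$$X_{g,k}=(F_g(e_k)-Z(e_k))^2-(\bar F_{k-1}(e_k)-Z(e_k))^2,$$
$$\Phi_j=\sum_g\pi(g)\exp\Big(-\beta\sum_{k\le j}X_{g,k}\Big).$$

**Step 1.** We show that $\Phi_j$ is a supermartingale. Condition on the past and on $e_k$. Put
$$b_g=F_g(e_k)-\bar F_{k-1}(e_k),\qquad x_g=2\beta b_g\big(A(e_k)-\bar F_{k-1}(e_k)\big).$$
Then $|x_g|\le1/2$ and $x_g^2\le16\beta^2b_g^2$. Since $1-2\beta\sigma^2=16\beta$, the sub-gaussian bound gives
$$\mathbb E\,e^{-\beta X_{g,k}}\le e^{x_g-\beta b_g^2+2\beta^2\sigma^2b_g^2}\le e^{x_g-x_g^2}\le1+x_g.$$
The $x_g$ average to zero under the weights that define $\bar F_{k-1}$. This proves the claim.

**Step 2.** Since $\Phi_0=1$, Jensen's inequality gives $\mathbb E\log\Phi_{\ell+1}\le0$. Keep only the term $g$ in $\Phi_{\ell+1}$ and use that the noise is centered. We obtain
$$\sum_{k=1}^{\ell+1}\mathbb E\big(\bar F_{k-1}(e_k)-A(e_k)\big)^2\le\sum_{k=1}^{\ell+1}\mathbb E\big(F_g(e_k)-A(e_k)\big)^2+\frac{\log(1/\pi(g))}\beta.$$
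Given the first $k-1$ entries and their values, $e_k$ and $e_{\ell+1}$ have the same law. So we may replace $e_k$ by $e_{\ell+1}$ in each term.

Divide by $\ell+1$ and use convexity of the square. Finally, $\ell\sim\mathrm{Bin}(mn-1,h)$, so $\mathbb E[1/(\ell+1)]\le1/(mnh)$. ∎

Lemma 2, together with Lemma 1 for $P'=P^g$, $p_0=p$ and $p_1=\bar p$, proves Proposition 1.

### D. Replacing a Matrix by a Small Submatrix

Let $\Lambda=\sup_W\int(dW/dQ)^{1+t}\,dQ$. Write $x=\log(dW/dQ)$. Under $W$ we have $\mathbb Ex\le\kappa$, $\mathbb Ee^x\le B$ and $\mathbb Ee^{-x}\le1$. Comparing power series gives $e^{tx}\le1+tx+t^2(e^x+e^{-x})$. Together with Jensen's inequality, this yields
$$1\le\Lambda\le B,\qquad\Lambda-1\le t(\kappa+2Bt).\tag{4}$$

**Lemma 3.** *Let each of $\nu_1,\dots,\nu_m$ be a product of $r$ members of $\mathcal W$. For $\Theta\subset[m]$, let $\nu_\Theta$ be the average of $\nu_v$ over $v\in\Theta$. If $\Theta$ is a uniform $k$-subset, then*
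$$\mathbb E\,\mathrm{TV}(\nu_\Theta,\nu_{[m]})\le\tfrac32\sqrt{k^{-t}\Lambda^r}.$$

*Proof.* Put $y=k^{-t}\Lambda^r$. We may assume that $y\le1$. The density $\varphi_v$ of $\nu_v$ with respect to $Q^r$ satisfies $\int\varphi_v^{1+t}\le\Lambda^r$. Therefore
$$\int\varphi_v\mathbf 1\{\varphi_v>k\}\le y,\qquad\frac1k\int\varphi_v^2\,\mathbf 1\{\varphi_v\le k\}\le y.$$
The parts of the densities above $k$ contribute at most $2y$ to the $L^1$ distance.

A mean of $k$ samples drawn without replacement has variance at most $1/k$ times the population second moment. By Cauchy–Schwarz, the remaining parts thus contribute at most $\sqrt y$ in expectation. The expected total variation is at most $y+\sqrt y/2\le\frac32\sqrt y$. ∎

**Lemma 4.** *Fix $\mathbf W$, and suppose that*
$$k=\big\lceil(B/\varepsilon^2)^{1/t}e^{(\kappa+2Bt)n\bar p}\big\rceil\le\varepsilon m.$$
*Let $\zeta:[n]\to[n]$ be a random map with any law. Consider the matrix $(W_{(\xi(u),\zeta(i))})$, with $\xi$ independent of $\zeta$. Let $P$ be the model in which $\xi$ is a uniform permutation. Let $P^\Theta$ be the model in which the $\xi(u)$ are i.i.d. uniform on $\Theta$. Then some $k$-set $\Theta\subset[m]$ satisfies*
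$$d(P,P^\Theta)\le4\varepsilon\bar N.$$

*Proof.* **Step 1.** Fix $\Theta$, the mask and $\zeta$. Let $r_u$ be the number of observed entries in row $u$, and let $\nu^u_v$ be their joint law when $\xi(u)=v$. We generate both arrays row by row.

Let $U_u=[m]\setminus\{\xi(1),\dots,\xi(u-1)\}$ be the set of rows not yet used in the first array. Given the past, row $u$ of that array must have law $\nu^u_{U_u}$. Couple it maximally with a row of law $\nu^u_\Theta$, which becomes row $u$ of the second array. Then draw $\xi(u)$ from its conditional law given $U_u$ and the new row of the first array.

The first array has the correct law. Each row of the second has conditional law $\nu^u_\Theta$ whatever the past. These rows are therefore independent given $\zeta$, as $P^\Theta$ requires.

**Step 2.** Now let $\Theta$ be a uniform $k$-set. For $u\le m-k$, the set $U_u$ is a uniform subset of size at least $k$, independent of the mask and of $\zeta$. Compare both row laws with $\nu^u_{[m]}$ by Lemma 3. The two copies of row $u$ differ with probability at most $3\sqrt{k^{-t}\Lambda^{r_u}}$.

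Let $r'\sim\mathrm{Bin}(n-1,\bar p)$. By size-biasing, Jensen's inequality and (4), the expected number of unequal entries in row $u$ is at most
$$3\,\mathbb E\Big[r_u\sqrt{k^{-t}\Lambda^{r_u}}\Big]=3n\bar p\;\mathbb E\sqrt{k^{-t}\Lambda^{1+r'}}\le3n\bar p\sqrt{k^{-t}Be^{n\bar p(\Lambda-1)}}\le3\varepsilon n\bar p.$$
The last $k$ rows contain $kn\bar p\le\varepsilon\bar N$ observed entries in expectation. So $\mathbb E_\Theta\,d(P,P^\Theta)\le4\varepsilon\bar N$, and some $\Theta$ meets this bound. ∎

### E. From a Coupling to Relative Entropy

**Lemma 5.** *Let $P,P'$ be models and $J\ge2$. Obtain $P''$ from $P'$ by replacing each value, independently with probability $1/J$, by a fresh draw from $Q$. Then*
$$D_{\bar p}(P\|P'')\le d(P,P')\log(BJ^3)+6\bar N/J.$$

*Proof.* Fix a set $S$ and a coupling $(Y,Y')$ of $P_S$ and $P'_S$. Let $E$ be the random set of unequal coordinates.

Let $\varphi,\psi,\tilde\psi$ be the densities of $P_S,P'_S,P''_S$ with respect to $Q^S$. For $U\subset S$, let $\varphi_U$ and $\psi_U$ be the marginal densities of the coordinates outside $U$. Put $\lambda(U)=J^{-|U|}(1-1/J)^{|S|-|U|}$, so that
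$$\tilde\psi=\sum_U\lambda(U)\psi_U.$$
Since $Y$ and $Y'$ agree outside $E$, almost surely
$$\frac{\varphi(Y)}{\tilde\psi(Y)}\le\frac1{\lambda(E)}\cdot\frac{\varphi(Y)}{\varphi_E(Y)}\cdot\frac{\varphi_E(Y')}{\psi_E(Y')}.\tag{5}$$

The set $E$ depends on the data, so we bound the last two factors by sums over all sets. Define
$$X_1=\sum_U\lambda(U)B^{-|U|}\frac{\varphi(Y)}{\varphi_U(Y)},\qquad X_2=\sum_U\lambda(U)\frac{\varphi_U(Y')}{\psi_U(Y')}.$$
We have $\mathbb EX_2\le1$, because $Y'$ has density $\psi$.

For fixed $U$, the ratio $\varphi/\varphi_U$ is the conditional density of $Y_U$ given the other coordinates. This conditional law is a mixture of products of members of $\mathcal W$. By convexity, the square of its density integrates to at most $B^{|U|}$. Hence $\mathbb EX_1\le1$.

The right side of (5) is at most $X_1X_2B^{|E|}\lambda(E)^{-3}$. Take logarithms and expectations, and use $\mathbb E\log X_j\le0$ and $-\log(1-1/J)\le2/J$. This gives
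$$\mathrm{KL}(P_S\|P''_S)\le\mathbb E|E|\,\log(BJ^3)+6|S|/J.$$
Minimize over couplings and average over $S=\Omega(\bar p)$. ∎

### F. Completing the Proof

Algorithm 1 is equivariant, so its error on $\mathbf W$ equals its average error under $P_{\mathbf W}$.

Let $k$ be as in Lemma 4. If $k\le\varepsilon m$, declare the rows hidden, with $K_1=k$. Otherwise declare them explicit, with $K_1=m<k/\varepsilon$. In both cases $K_1\le\min\{m,K(n\bar p)\}$. Treat the columns in the same way.

Condition $P_{\mathbf W}$ on the permutations of the explicit sides, and call the resulting model $P$. Conditioning can only lower the average Bayes risk, so (1) gives $\mathbb E R_p(P)\le\mathrm{OPT}_p(\mathbf W)$.

Apply Lemma 4 to each hidden side in turn. This is allowed because the lemma permits any law on the other side. The result is a block model whose table is a $K_1\times K_2$ submatrix of $\mathbf W$, up to the order of its rows and columns.

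Round the table to $\mathcal N_J$ with $J=\lceil1/\varepsilon\rceil$, and call the new model $P'$. Rounding costs at most $\varepsilon\bar N$ in $d$, so
$$d(P,P')\le9\varepsilon\bar N.$$
The model $P''$ of Lemma 5 is $P^g$ for a candidate $g$. By that lemma and (3),
$$D_{\bar p}(P\|P^g)\le CN\varepsilon\log(1/\varepsilon),\qquad\log(1/\pi(g))\le CK_1K_2\log(1/\varepsilon).$$
Insert these bounds into Proposition 1 and average over the permutations on which we conditioned. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

In the construction, some rows and columns transmit their types at a rate close to capacity. The entries where they meet are read from a large table that only the oracle knows.

### A. Construction

Choose a finitely supported law $\rho$ on $\mathcal W$, with mutual information $I(\rho)$, and constants $I_0<I(\rho)$ and $\eta\in(0,1)$ such that
$$(1-\eta)^2I_0>c\kappa.\tag{6}$$
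Choose $W^0,W^1\in\mathcal W$ whose means differ by $b>0$. Put
$$K_1=\lceil\min\{m,e^{c\kappa np}\}\rceil,\qquad K_2=\lceil\min\{n,e^{c\kappa mp}\}\rceil,\qquad H=\lceil\log^3(mn)\rceil.$$

A row feature consists of a *label* and an independent *message*. The label is $0$ with probability $\eta$, and is otherwise uniform on $[H]$. The message is uniform on $[K_1]$. Column features are defined in the same way with $K_2$.

Take codebooks $\mathcal C_j:[K_j]\times[H]\to\mathcal W$ and a table $G:[K_1]\times[K_2]\to\{0,1\}$. For labels $l,l'$ and messages $k,k'$, define
$$f\big((l,k),(l',k')\big)=\begin{cases}W^{G(k,k')}&l=l'=0,\\ \mathcal C_1(k,l')&l=0,\ l'\ne0,\\ \mathcal C_2(k',l)&l\ne0,\ l'=0,\\ W^0&l\ne0,\ l'\ne0.\end{cases}$$
We fix the codebooks below. The family $\mathcal P$ consists of the resulting models $P^G$, for all $G$.

### B. Upper Bounding the Bayes Risk

**Step 1.** Suppose first that all labels are revealed and that the rate is $p_0=(1-\eta)p$. Draw the codebook entries independently from $\rho$.

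Consider a target $(u,i)$ whose row has label $0$. The number of other observed entries of row $u$ in columns with nonzero labels is $\mathrm{Bin}(n-1,(1-\eta)^2p)$. By (6), with probability tending to one it is at least
$$r=\lceil(\log K_1)/I_0\rceil.$$
Take the first $r$ such entries. Their column labels are distinct with probability at least $1-r^2/H\to1$. On that event, they are the channel output of an i.i.d. random code of length $r$ with $K_1\le e^{I_0r}$ words.

Shannon's random coding theorem [25] states that such a code, at rate $I_0<I(\rho)$, has expected decoding error tending to zero as $r\to\infty$. Here $r\to\infty$ because $K_1\to\infty$. The same argument applies to columns. We can therefore fix codebooks for which the sum of the two failure probabilities tends to zero. The decoders use no entry that depends on $G$.

The labels and the correctly decoded messages determine $A(u,i)$. So the Bayes risk at rate $p_0$, with labels revealed, tends to zero uniformly in $G$.

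**Step 2.** We now remove the labels. Apply Lemma 1 on $[p_0,p]$. Take $P$ to be $P^G$ conditioned on the labels, and take $P'=P^G$.

The average of $D_p(P\|P')$ over the labels is the mutual information between the labels and the observations. It is at most $(m+n)\log(H+1)$. The predictor in Lemma 1 does not use the labels, and can be computed from a sample of rate $p$. Therefore
$$R_p(P^G)\le o(1)+\frac{4V(m+n)\log(H+1)}{\eta\,mnp}.$$
The last term tends to zero because $\min(m,n)p/\log\log(mn)\to\infty$.

### C. Lower Bounding the Error of Any Estimator

Draw $G$ uniformly, and fix an unobserved target $(u,i)$. Since $K_1\le m$ and $K_2\le n$, the expected number of observed entries with the same pair of messages as the target is at most
$$p'\Big(\frac m{K_1}+\frac n{K_2}+\frac{mn}{K_1K_2}\Big)\le\frac{3mnp'}{K_1K_2}\le\frac12.$$
Labels are independent of the messages and the mask. So with probability at least $\eta^2/2$, both labels of the target are $0$ and no such entry exists.

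On this event, the bit of $G$ that determines $A(u,i)$ is uniform, even given the data and all features. Every estimator then has conditional squared error at least $b^2/4$. Its average error over $G$ is thus at least $\varepsilon_0=\eta^2b^2/8$. ∎

## Appendix C: Proof of Theorem 3

*Upper bound.* Candidates now have $\tau$ sides, each hidden or explicit, and (3) holds with $\prod_jK_j$. Lemmas 1, 2, 3 and 5 do not use the shape of the index set.

Lemma 4 applies to side $j$ with slices in place of rows. The map $\zeta$ collects the assignments of all other sides, and $M/n_j$ replaces $n$. Treating the sides in turn gives $d(P,P')\le(4\tau+1)\varepsilon M\bar p$. Theorem 1 follows with numerator $\prod_j\min\{n_j,K((1+\delta)a_j)\}$ and denominator $Mh$. Corollary 1 follows as before.

*Lower bound.* Give every index a label as in Appendix B, with $H=\lceil\log^3M\rceil$. On side $j$, use $K_j=\lceil\min\{n_j,e^{c\kappa a_j}\}\rceil$ messages. The law of an entry is defined as follows.

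- If all its labels are $0$, it is read from a table $G$ indexed by the $\tau$ messages.
- If only its $j$th label is $0$, it is read from a codebook indexed by the $j$th message and the tuple of the other labels.
- Otherwise it is $W^0$.

Since all sides diverge, a slice on side $j$ with label $0$ has $(1+o(1))(1-\eta)^\tau a_j$ codebook entries observed at rate $(1-\eta)p$, in probability. We therefore replace (6) by $(1-\eta)^\tau I_0>c\kappa$. Two distinct such entries have the same label tuple with probability at most $1/H$. So Step 1 of Appendix B applies. Removing the labels in Step 2 costs $O\big(\sum_j\log(H+1)/a_j\big)=o(1)$.

Finally, the expected number of observed entries that share all messages with the target is at most
$$p'\prod_j(1+n_j/K_j)\le2^\tau Mp'/\Gamma_c\le1/2.$$
Every estimator therefore has average error at least $\eta^\tau b^2/8$. ∎
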